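# General Lotto games with arbitrary finite information about the battlefields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-player zero-sum General Lotto game in which the battlefield valuations are random and each player privately observes one of finitely many signals. Signals and valuations may be correlated in any way, and the budgets are commonly known. Paarporn, Chandan, Alizadeh and Marden solved a cyclic three-battlefield instance with one informed player, and left general information structures open. We express the equilibrium payoff of every such game as a convex-concave minimax of explicit convex quadratic programs. There is always an equilibrium whose marginals are piecewise uniform apart from an atom at zero, and in the worst case the number of pieces is exponential in the number of signals. When only one player is informed, we give explicit strategies in terms of one convex minimization over a simplex. We also solve the two-battlefield Colonel Blotto game between a weaker informed player and an uninformed opponent, for any finite prior on positive valuations.

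## I. Introduction

Competitors who divide resources among several contests seldom have the same knowledge of what those contests are worth. An attacker and a defender may have different intelligence about a network, and two campaigns may rely on different polls. The Colonel Blotto game and its relaxation, the General Lotto game, are the standard models of such competition. This paper determines how private knowledge of the valuations trades off against resources in the Lotto game.

With complete information the theory is well developed. The Blotto game goes back to Borel [2]. Gross and Wagner [3] solved it for two battlefields (see also [4]), and Roberson [5] for any number of identical ones. The Lotto game is solved in [6], [7], and [8] is a recent survey.

Less is known under incomplete information. Symmetric Blotto models with private budgets or private valuations appear in [9]–[11]. Lotto games with one private budget, or with scouts who observe allocations, appear in [12], [13]. The closest work is that of Paarporn, Chandan, Alizadeh and Marden [1], where a weaker player knows the valuations and its opponent does not. Their main theorem gives the Lotto payoff for three battlefields and three equally likely states that are cyclic shifts of one another. They also solve a symmetric two-state, two-battlefield Blotto game. They leave open both arbitrary information structures in the Lotto game and general priors in the Blotto game. The same authors return to battlefield uncertainty in [14]. We have not been able to consult that letter, and one-sided instances of our formulas may appear there.

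The method of [1] prices the budget constraints and applies Siegel's algorithm for all-pay auctions [15]. It meets two obstacles in general. The prices are found by a symmetry argument, and the algorithm requires a monotonicity condition that correlated signals can violate. Rentschler and Turocy [16] dispense with monotonicity for symmetric equilibria of symmetric auctions, where they show that supports can be disconnected. The auctions arising here are in general neither symmetric nor monotone.

Our main result, Theorem 2, removes both obstacles (Section V). It gives the Lotto payoff for any number of battlefields, any positive budgets and any finite information structure. It also gives exponential upper and lower bounds on the number of pieces in equilibrium strategies. Theorem 3 makes the solution explicit when only one player is informed, and leads to a sharp bound on the value of information. Before turning to these results, we settle the two-battlefield Blotto question of [1] (Section IV). The Lotto proofs, in Section VI, use an idea from Shindin and Weiss's theory of continuous linear programs [17].

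## II. Model

Players $I$ and $U$ have budgets $X_I,X_U>0$, with ratio $\gamma:=X_I/X_U$. They simultaneously choose allocations $x,y\in\mathbb R^n_+$ to $n$ battlefields with valuations $v^j\ge0$. Player $I$ receives $\sum_j v^j\operatorname{sgn}(x^j-y^j)$, and $U$ receives the opposite amount.

We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $\mathbf 1$ for the all-ones vector, and $|a|$ for the sum of the entries of a nonnegative vector or matrix. Vector inequalities are coordinatewise, and $t_+:=\max(t,0)$.

### A. The Colonel Blotto game

A feasible strategy is a random allocation whose coordinates add up to the player's budget with probability one.

### B. The General Lotto game

A feasible strategy is a random allocation whose expected total is at most the player's budget. Requiring equality, as in [1], gives the same equilibrium payoff, since spending more never hurts. Only the univariate marginals matter, and we identify them with their distribution functions. With complete information and total valuation one, the payoff to $I$ is [6], [7]

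$$
\Lambda(\gamma):=\begin{cases}\gamma-1,&\gamma\le1,\\ 1-1/\gamma,&\gamma\ge1.\end{cases}
$$

## III. Blotto and Lotto games with private signals

Player $I$ observes a type $i\in\{1,\dots,m\}$, and $U$ observes a type $k\in\{1,\dots,\ell\}$. The types and valuations have an arbitrary common prior. Each type has positive probability, and we normalize $\mathbb E\sum_jv^j=1$. We keep the names $I$ and $U$, although neither player need be weaker or better informed.

The prior enters the game only through the nonnegative $m\times\ell$ matrices

$$
W^j_{ik}:=\mathbb E\big[v^j\,\mathbb 1\{\text{the types are }(i,k)\}\big],\qquad \sum_j|W^j|=1 .
$$

Conversely, any such matrices that give each type some positive weight come from a prior. Give the pair $(i,k)$ probability $P_{ik}=\sum_jW^j_{ik}$ and, when this is positive, valuations $W^j_{ik}/P_{ik}$.

Each type chooses a feasible strategy. Denote the marginals by $F=(F_i^j)$ for $I$ and $G=(G_k^j)$ for $U$. The *share* of $I$ is

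$$
s(F,G):=\sum_{j,i,k}W^j_{ik}\Big[\mathbb P(x_i^j>y_k^j)+\tfrac12\mathbb P(x_i^j=y_k^j)\Big],
$$

and its ex-ante payoff is $\pi_I=2s-1$. A Bayes-Nash equilibrium (BNE) is a saddle point of $s$. All BNE have the same share $s^*$ and payoff $\pi_I^*$. We call equilibrium strategies *optimal*, and any pair of optimal strategies is a BNE.

The game is *one-sided* if $\ell=1$. This is the model of [1]: state $i$ has probability $p_i$, the valuations form a matrix $V=(v_i^j)$, and only $I$ sees the state. In this case $W^j$ is the column vector $w^j$ with entries $w_i^j=p_iv_i^j$.

## IV. Results for the Colonel Blotto game

Consider the one-sided game with two battlefields and $\gamma<1$. When $\gamma<1/2$, an even split by $U$ wins everything, so we assume $\gamma\ge1/2$. Put $a=w^1$, $b=w^2$, $A=|a|$ and $B=|b|$. For $\alpha\le A$ define

$$
R(\alpha):=\max\{b\cdot\theta:\ \theta\in[0,1]^m,\ a\cdot(\mathbf 1-\theta)\ge\alpha\}.
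$$

For $s\in[0,A]$, let $\beta_0(s)=0$ and $\beta_t(s)=R(s-\beta_{t-1}(s))$.

**Theorem 1.** *Consider a one-sided two-battlefield Blotto game with positive valuations, any finite prior, and $1/2\le\gamma<1$. Let $q=\lfloor 1/(1-\gamma)\rfloor$. A BNE exists, and $\pi_I^*=2s^*-1$, where $s^*$ is the unique solution in $[0,A]$ of*

$$
\beta_{q-1}(s)=s .
$$

*If $m=2$, label the states so that $\rho=v_1^1/v_1^2$ and $\sigma=v_2^2/v_2^1$ satisfy $\rho\sigma\ge1$. With $S_k(c)=\sum_{t=1}^kc^t$,*

$$
s^*=\min_{0\le k\le q-1}\ \frac{A\,S_k(\sigma)+B\,S_{q-1-k}(\rho)}{1+S_k(\sigma)+S_{q-1-k}(\rho)} .\tag{1}
$$

The proof is in the Appendix. Theorem 1 of [1] is the case $A=B=1/2$, $\rho=\sigma$, where the minimum occurs at $k=\lfloor (q-1)/2\rfloor$.

## V. Results for the General Lotto game

### A. Main result: arbitrary finite information structures

Fix $W\in\mathbb R_+^{m\times\ell}$ and $\lambda\in\mathbb R^m_+$. A nonzero vector $g\in\mathbb R^\ell_+$ with support $K$ is a *basic rate* if $g_K=W_{JK}^{-1}\lambda_J$ for some invertible square submatrix $W_{JK}$. The set $\mathcal R$ of basic rates has at most

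$$
N:=\sum_{t\ge1}\binom mt\binom\ell t=\binom{m+\ell}{m}-1
$$

elements. Let $Z:=\{z\in\mathbb R_+^{\mathcal R}:\sum_gz_g\,g\le\mathbf 1\}$, a compact polytope. For $\mu\in\mathbb R^\ell_+$ and $\tau\in\mathbb R$, put

$$
x_\tau(z):=\sum_{g:\,\mu\cdot g>\tau}z_g,\qquad G_\tau(z):=\mathbf 1-\sum_{g:\,\mu\cdot g\le\tau}z_g\,g ,
$$

and define

$$
\varphi(W;\lambda,\mu):=\min_{z\in Z}\Big\{\sum_{i=1}^m\max_\tau\big[(WG_\tau(z))_i-\lambda_ix_\tau(z)\big]+\frac12\sum_{g,h\in\mathcal R}\min(\mu\cdot g,\mu\cdot h)\,z_gz_h\Big\}.\tag{2}
$$

Each inner maximum involves at most $N+1$ affine functions of $z$. The quadratic term equals $\frac12\int_0^\infty x_\tau(z)^2\,d\tau$. Thus (2) is a finite convex quadratic program, of polynomial size when $m$ or $\ell$ is bounded. The variable $z_g$ is the length of an interval on which the types of $U$ allocate with densities $g_1,\dots,g_\ell$.

**Theorem 2.** *For General Lotto games with finitely many types, arbitrary common priors and budgets $X_I,X_U>0$, the following hold.*

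*(a) Every such game has a BNE, and*

$$
\pi_I^*=2\min_{\lambda\in\Delta_m}\ \max_{\mu\in\Delta_\ell}\ \sum_{j=1}^n\varphi(W^j;\lambda,\gamma\mu)-1 .\tag{3}
$$

*The sum is convex in $\lambda$ and concave in $\mu$.*

*(b) Every such game has a BNE in which each marginal consists of a possible atom at zero and a step density with bounded support. The density has at most $mN$ steps for each type of $I$, and at most $\ell N$ steps for each type of $U$.*

*(c) For each integer $\nu\ge2$ there is a game with $m=\ell=5\nu$, $n=5\nu+1$ and $X_I=X_U$ such that, in every BNE, one marginal of $I$ is uniform on a union of $2^{\nu-2}$ disjoint closed intervals.*

For example, if $m=\ell=n=1$, the only basic rate is $1$. The program is then $\min_{0\le z\le1}(1-z+\gamma z^2/2)$, and (3) returns $\Lambda(\gamma)$.

In the monotone auctions of [15], each type randomizes over a single interval. Part (c) shows that general Lotto equilibria need not have this form, and that the exponential growth in (b) cannot be avoided.

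### B. One informed player

In a one-sided game the programs (2) can be solved explicitly. For $\lambda\in\Delta_m$ and $t\ge0$, let

$$
L_j^\lambda(t):=\max\{w^j\cdot\theta:\ \theta\in[0,1]^m,\ \lambda\cdot\theta\le t\}.
$$

Up to normalization, this is the Neyman–Pearson power curve for testing $\lambda$ against $w^j$.

A *ranking* for $\lambda$ lists, on each battlefield $j$, the states with $w_i^j>0$ in nondecreasing order of $\lambda_i/w_i^j$. It assigns them consecutive intervals $C_i^j$ of lengths $w_i^j$, starting from $0$. The ranking is unique unless some ratios tie.

**Theorem 3.** *In every one-sided Lotto game with finitely many states, and for every $\gamma>0$,*

$$
\pi_I^*=\frac2\gamma\,\min_{\lambda\in\Delta_m}\sum_{j=1}^n\int_0^\gamma L_j^\lambda(t)\,dt-1,\tag{4}
$$

*and the objective is convex. Let $\lambda$ be a minimizer, $T_j=L_j^\lambda(\gamma)$, and $\kappa=X_U/(\sum_jT_j-s^*)$. Consider the following strategies.*

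- *Player $U$ sends $\kappa(T_j-L_j^\lambda(t))$ to battlefield $j$, with $t$ uniform on $[0,\gamma]$.*
- *Player $I$ draws a ranking for $\lambda$ from a lottery that does not depend on the state. In state $i$ it sends $\kappa(T_j-c)_+$ to battlefield $j$, with $c$ uniform on $C_i^j$. It sends nothing if $w_i^j=0$.*

*Some lottery satisfies the budget constraints of all $m$ types, and every such lottery gives a BNE.*

**Corollary 1.** *In a one-sided Lotto game, suppose the states are the $n$ equally likely cyclic shifts of a vector whose entries, when sorted, are $v_{(1)}\ge\dots\ge v_{(n)}$. Then*

$$
\pi_I^*=\frac1{n\gamma}\sum_{k=1}^nv_{(k)}\big[(n\gamma-k+1)_+^2-(n\gamma-k)_+^2\big]-1 .
$$

*Proof.* The objective in (4) is convex and invariant under cyclic shifts of $\lambda$, so the uniform vector is a minimizer. Each $L_j^\lambda$ then starts at $0$, has slope $v_{(k)}$ on $[\frac{k-1}n,\frac kn]$, and is constant after $1$. Integration gives the formula. ∎

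Theorem 2 of [1] is the case $n=3$, $\gamma\le1$, with valuations proportional to $(1,\alpha,\beta)$. The corollary also corrects a misprint in its arXiv version. For $\gamma>2/3$, the term $3\beta\gamma(1-\frac2{3\gamma})$ should be $3\beta\gamma(1-\frac2{3\gamma})^2$. Without the square, the payoff would tend to $2/9$ instead of $0$ as $\alpha,\beta,\gamma\to1$.

### C. The value of information

We can now say exactly when information helps against an uninformed opponent, and how much it can help at most.

**Corollary 2.** *(a) In a one-sided Lotto game, $\pi_I^*\ge\Lambda(\gamma)$, with equality if and only if $V$ has rank one.*

*(b) In a Lotto game with any finite information structure, $\pi_I^*\le\Lambda(r\gamma)$, where $r=\min(m,n)$. For all $m,n,\gamma$, equality holds in some one-sided game with nonnegative valuations.*

*Proof.* We use the identity $\frac2\gamma\int_0^\gamma\min(1,ct)\,dt-1=\Lambda(c\gamma)$.

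(a) Taking $\theta=\min(1,t)\mathbf 1$ gives $L_j^\lambda(t)\ge|w^j|\min(1,t)$, with equality if $w^j=|w^j|\lambda$. Otherwise $w_i^j>|w^j|\lambda_i$ for some $i$, and taking $\theta$ supported on $i$ gives strict inequality for small $t>0$. The minimum in (4) is attained, so $\pi_I^*=\Lambda(\gamma)$ exactly when all the $w^j$ are multiples of one vector.

(b) Player $U$ can ignore its type, so we may assume $\ell=1$. Uniform $\lambda$ forces $\theta_i\le mt$, which gives $\sum_jL_j^\lambda(t)\le\min(1,mt)$. The choice $\lambda=\sum_jw^j$ gives $L_j^\lambda(t)\le t$, hence $\sum_jL_j^\lambda(t)\le\min(1,nt)$.

For equality, apply Corollary 1 to $(1,0,\dots,0)\in\mathbb R^r$. Then add worthless battlefields or duplicate states, neither of which lowers the payoff. ∎

Information is therefore worth at most a factor $r$ in budget, and $I$ can have a positive payoff only if $\gamma>1/r$. If both players start uninformed, paying more than a fraction $1-1/r$ of the budget for an $m$-valued signal is never worthwhile. The fraction $2/3$ found in [1] is thus the largest possible in any three-battlefield Lotto game.

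## VI. Proofs of Theorems 2 and 3

We use Fan's minimax theorem [18] in the following form. Let $P$ be a compact convex subset of a Hausdorff topological vector space, and let $Q$ be convex. Suppose $f:P\times Q\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_P\sup_Qf=\sup_Q\min_Pf$.

Distributions carry the weak topology. The mean of a distribution on $[0,\infty)$ is lower semicontinuous, and its sublevel sets are compact by Markov's inequality and Prokhorov's theorem. Let $s^+$ and $s^-$ be the share of $I$ when it wins all ties and loses all ties, respectively. By the portmanteau theorem, $s^+$ is upper semicontinuous in $F$, and $s^-$ is lower semicontinuous in $G$.

### A. All-pay auctions with arbitrary information

Consider one battlefield, with matrix $W$, and fix $\lambda\in\mathbb R_+^m$. Let $G=(G_1,\dots,G_\ell)$ be distribution functions on $[0,\infty)$ with finite means $e(G)\in\mathbb R^\ell_+$. Define

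$$
u_i(G):=\sup_{x\ge0}\big[(WG(x))_i-\lambda_ix\big],\qquad H_\lambda(G):=\sum_iu_i(G).
$$

Thus $u_i(G)$ is the best payoff of type $i$ in an all-pay auction where it wins ties and pays $\lambda_i$ per unit bid. Each $u_i$ is convex in $G$, and $e$ is affine.

An ordering of $\mathcal R$ and a point $z\in Z$ define an *elementary* strategy $G$. It starts at $G(0)=\mathbf 1-\sum_gz_gg$ and has derivative $g$ on consecutive intervals of lengths $z_g$, taken in the given order. For a fixed ordering, $e(G)$ is polynomial in $z$, and $u_i(G)$ is a maximum over the interval endpoints. Both are continuous in $z$.

The next lemma is a version of the piecewise linearity theorem of Shindin and Weiss [17]. The scheme of combining concavity with a finite set of slopes is theirs. We give a direct proof of the form we need.

**Lemma 1.** *For every $G^0$ with finite means and every $\mu\in\mathbb R^\ell_+$, there is an elementary $G$ with $u(G)\le u(G^0)$ and $\mu\cdot e(G)\le\mu\cdot e(G^0)$. Its ordering can be chosen so that $\mu\cdot g$ is nonincreasing.*

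*Proof.* Call $\mu$ *generic* if it satisfies three conditions:

- all its entries are positive;
- the numbers $\mu\cdot g$, $g\in\mathcal R$, are distinct;
- whenever a submatrix $W_{JK}$ (with $J$ possibly empty) has a nonzero kernel, $\mu_K$ is not orthogonal to that kernel.

These conditions exclude finitely many proper subspaces from $\mathbb R_+^\ell$, so generic vectors are dense. Assume first that $\mu$ is generic.

Put $u^0=u(G^0)$, and minimize $\mu\cdot e(G)$ subject to

$$
WG(x)\le u^0+\lambda x\quad\text{for all }x\ge0.\tag{5}
$$

The strategy $G^0$ satisfies (5). The constraint passes to weak limits at continuity points, and then everywhere by right continuity. Hence a minimizer $G$ exists. Let $M(x)=\mu\cdot G(x)$, so that $\mu\cdot e(G)=\int_0^\infty(|\mu|-M)$.

*Step 1: $M$ is concave.* For $0\le a<b$, replace $G$ on $[a,b]$ by the chord from $G(a)$ to $G(b)$. This preserves monotonicity and (5). By minimality,

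$$
\frac1{b-a}\int_a^bM\ \ge\ \frac{M(a)+M(b)}2 .\tag{6}
$$

Letting $a\uparrow b$ gives $M(b-)\ge M(b)$, so $M$ is continuous on $[0,\infty)$. If $M$ fell strictly below one of its chords, a maximal subinterval on which it did so would violate (6). Thus $M$ is concave, and hence absolutely continuous on bounded intervals. So is each $G_k$, since its increments are at most those of $M/\mu_k$.

*Step 2: nonzero derivatives are basic rates.* Suppose $g=G'(x)$ exists and is nonzero at some $x>0$. Let $K$ be its support, and let $J$ be the set of rows in which (5) is tight at $x$. The slack in these rows is minimal at $x$, so $(Wg)_J=\lambda_J$. It suffices to show that $W_{JK}$ has zero kernel, since it then contains an invertible $|K|\times|K|$ submatrix.

Suppose not. Genericity gives a vector $h$ supported on $K$ with $(Wh)_J=0$ and $\mu\cdot h>0$. Scale it so that $|h_k|\le g_k/2$ for all $k$. For $t\in[x-\varepsilon,x+\varepsilon]$, replace $G(t)$ by the chord over this interval plus $(\varepsilon-|t-x|)h$.

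For small $\varepsilon$ the new function is nondecreasing, because the slope of the chord tends to $g$. The rows in $J$ satisfy (5) because the chord does. The other rows satisfy it because they have positive slack at $x$. By differentiability at $x$, the chord changes $\int M$ by $o(\varepsilon^2)$. The added term increases it by $\varepsilon^2\mu\cdot h$. This contradicts minimality.

*Step 3: conclusion.* We now have $G'\in\mathcal R\cup\{0\}$ almost everywhere. The function $M'=\mu\cdot G'$ is nonincreasing, and it determines $G'$ by genericity. So each rate is used on a single interval, in decreasing order of $\mu\cdot g$. The intervals with nonzero rates are bounded because $G\le\mathbf 1$. Hence $G$ is elementary.

For arbitrary $\mu$, take generic vectors converging to it. Pass to a subsequence along which the ordering of $\mathcal R$ is constant and the lengths converge in $Z$. The limit has the required properties by continuity. ∎

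**Lemma 2.** *(a) For all $\lambda,\mu\ge0$,*

$$
\varphi(W;\lambda,\mu)=\min_G\big[H_\lambda(G)+\mu\cdot e(G)\big].\tag{7}
$$

*This function is convex in $\lambda$ and concave in $\mu$.*

*(b) For every $G^0$ with finite means, some mixture $G$ of at most $\ell$ elementary strategies satisfies $u(G)\le u(G^0)$ and $e(G)\le e(G^0)$.*

*Proof.* (a) Given $z\in Z$, let $G$ interpolate the points $(x_\tau(z),G_\tau(z))$ linearly and equal $\mathbf 1$ afterwards. Then $H_\lambda(G)$ is the first term in (2). For $\tau\ge0$, the set where $\mu\cdot G'>\tau$ is $(0,x_\tau(z))$, up to finitely many points. Hence

$$
\mu\cdot e(G)=\int_0^\infty x\,\mu\cdot G'(x)\,dx=\frac12\int_0^\infty x_\tau(z)^2\,d\tau,\tag{8}
$$

which is the second term in (2). So every value of the objective in (2) is a value of the objective in (7).

Conversely, given $G^0$, let $G$ and its lengths $z$ come from Lemma 1. The points $(x_\tau(z),G_\tau(z))$ lie on the graph of $G$, and (8) holds again. So the objective in (2) at $z$ is at most $H_\lambda(G^0)+\mu\cdot e(G^0)$. This proves (7).

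Concavity in $\mu$ follows from (7). So does continuity in $\mu$, since the minimum may be restricted to elementary strategies, whose means are bounded for fixed $\lambda$. It is therefore enough to prove convexity in $\lambda$ when all entries of $\mu$ are positive.

Bidding zero gives the value $|W|$ in (7). We may thus restrict $G$ to the compact convex set $\{\mu\cdot e(G)\le|W|\}$, which does not depend on $\lambda$. An arbitrarily small increase in a bid breaks a tie, so $H_\lambda(G)=\sup_F[s^-(F,G)-\lambda\cdot e(F)]$, where $F$ has finite means. Fan's theorem gives

$$
\varphi(W;\lambda,\mu)=\sup_F\Big\{\min_G\big[s^-(F,G)+\mu\cdot e(G)\big]-\lambda\cdot e(F)\Big\},
$$

a supremum of affine functions of $\lambda$.

(b) Let $\mathcal E$ be the compact set of vectors $e(G)$ with $G$ elementary and $u(G)\le u(G^0)$. If its convex hull missed $e(G^0)-\mathbb R^\ell_+$, strict separation would give $\mu\ge0$ with $\mu\cdot e>\mu\cdot e(G^0)$ for all $e\in\mathcal E$. This contradicts Lemma 1.

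By Carathéodory's theorem, some point $e\le e(G^0)$ therefore lies in a simplex with vertices in $\mathcal E$. If that simplex has $\ell+1$ vertices, move $e$ in the direction $-\mathbf 1$ until it reaches a facet. The corresponding mixture has at most $\ell$ components, and $u(G)\le u(G^0)$ by convexity. ∎

### B. From the auctions to the Lotto game

We return to $n$ battlefields. From now on $H_\lambda(G)$, $e(G)$ and $e(F)$ denote sums over the battlefields under consideration. Let $\bar s(G):=\sup_Fs^+(F,G)$, taken over feasible $F$.

**Lemma 3.** *A BNE exists, $s^*<1$, and the optimal strategies of $U$ are the feasible minimizers of $\bar s$, whose minimum is $s^*$. Moreover,*

$$
\bar s(G)=\min_{\lambda\ge0}\big[X_I|\lambda|+H_\lambda(G)\big].\tag{9}
$$

*Proof.* Given a feasible $F$, let $\eta=X_I/(X_I+n\varepsilon)$. With probability $\eta$, play $F$ with $\varepsilon$ added on every battlefield, and otherwise send nothing. This strategy $F_\varepsilon$ is feasible, and $s^-(F_\varepsilon,G)\ge\eta\,s^+(F,G)$. Hence $\bar s(G)=\sup_Fs^-(F,G)$. It follows that $\bar s$ is lower semicontinuous and has a feasible minimizer $G^*$. The same shift for $U$ gives $\inf_Gs^+(F,G)=\inf_Gs^-(F,G)$.

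Fan's theorem, applied to $-s^+$, gives a feasible $F^*$ with $\inf_Gs^+(F^*,G)=\bar s(G^*)$. Therefore

$$
s^+(F,G^*)\le\bar s(G^*)\le s^-(F^*,G)
$$

for all feasible $F$ and $G$. Since $s^-\le s\le s^+$, the pair $(F^*,G^*)$ is a BNE. Also $\bar s(G)=\sup_Fs(F,G)$, which identifies the optimal strategies of $U$.

Player $U$ can afford to send $2X_I$ to every battlefield with some positive probability. By Markov's inequality it then wins each battlefield with probability at least $1/2$. So $s^*<1$.

Finally, let $f_i(X)$ be the supremum of the contribution of type $i$ to $s^+$ when its budget is $X$. This function is bounded, concave and nondecreasing. For every $\lambda_i\ge0$,

$$
f_i(X_I)-\lambda_iX_I\le\sup_{X\ge0}\,[f_i(X)-\lambda_iX]=\sum_j\sup_{x\ge0}\big[(W^jG^j(x))_i-\lambda_ix\big].
$$

Equality holds when $\lambda_i$ is a supergradient of $f_i$ at $X_I>0$. Summing over $i$ proves (9). ∎

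The supergradient argument applies to either player and to any tie rule. It gives the usual Lagrangian condition: a best response of a type maximizes, on each battlefield, its gain minus a price times its allocation. The price depends on the type but not on the battlefield.

*Proof of Theorem 2(a) and (b).* We claim that

$$
s^*=\min_{\lambda\in\Delta_m,\ G}\Big[H_\lambda(G)+\gamma\max_ke_k(G)\Big],\tag{10}
$$

where $G$ has finite means but is not subject to a budget. Note that $H$ is unchanged if all allocations are multiplied by a positive constant and $\lambda$ is divided by it.

Take any $\lambda\in\Delta_m$ and $G$, and put $c=\max_ke_k(G)$. If $c=0$, the bracket equals $1>s^*$. Otherwise multiply all allocations by $X_U/c$ to get a feasible $\tilde G$. Using the prices $c\lambda/X_U$ in (9) gives

$$
s^*\le\bar s(\tilde G)\le H_\lambda(G)+\gamma c.\tag{11}
$$

For the reverse inequality, let $G^*$ be optimal and let $\lambda^*$ attain (9) for $G^*$. Then $\lambda^*\ne0$, because $H_0=1>s^*$. Take $\lambda=\lambda^*/|\lambda^*|$, and multiply the allocations of $G^*$ by $|\lambda^*|$. The bracket in (10) is then at most $H_{\lambda^*}(G^*)+X_I|\lambda^*|=s^*$. This proves (10).

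For fixed $\lambda$, write $\max_ke_k=\max_{\mu\in\Delta_\ell}\mu\cdot e$. Fan's theorem exchanges this maximum with the infimum over $G$. The infimum then separates across battlefields, and Lemma 2(a) gives part (a).

For part (b), take a minimizing pair $(\lambda,G)$ in (10) and apply Lemma 2(b) on each battlefield. The new pair is still a minimizer, so by (11) its rescaling is optimal for $U$. A mixture of $\ell$ elementary strategies has no atom away from zero, and its densities have at most $\ell N$ steps. Exchanging the roles of the players gives an optimal strategy for $I$ with at most $mN$ steps. The two strategies form a BNE. ∎

### C. A game that needs exponentially many pieces

The construction folds an interval repeatedly, in the spirit of the exponential examples of parametric linear programming [19].

*Proof of Theorem 2(c).* Let $X_I=X_U=1$. We leave the weights unnormalized, since dividing them by their sum does not affect equilibria.

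*The main battlefield.* On $[0,1]$, define $\zeta_t(x)=\operatorname{dist}(x,2^{1-t}\mathbb Z)$ for $0\le t\le\nu$. Then $\zeta_0(x)=x$ and $\zeta_t=\min(\zeta_{t-1},2^{1-t}-\zeta_{t-1})$. For $1\le t\le\nu$, let

$$
A_t=\{\zeta_{t-1}\le2^{-t}\},\qquad B_t=\{\zeta_{t-1}\ge2^{-t}\}.
$$

These sets cover $[0,1]$ and have finite intersection. The set $B_\nu$ consists of $2^{\nu-2}$ disjoint closed intervals inside $(0,1)$.

For $1\le t\le\nu$, give $U$ two types $t^+$ and $t^-$, with distribution functions $G_{t^\pm}(x)=x\pm\zeta_t(x)/2$ on $[0,1]$. Their densities are at least $1/2$.

Define $h_{\nu+1}=0$ and $h_t=3^{\nu-t}+h_{t+1}(\mathbb 1_{A_{t+1}}-\mathbb 1_{B_{t+1}})$, where terms containing $h_{\nu+1}$ are zero. By downward induction, $0<h_t<\frac32\,3^{\nu-t}$. Give $I$ three types for each $t$, as follows.

| Type of $I$ | Types of $U$ it meets | Weighted density on $[0,1]$ |
|---|---|---|
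| $a_t$ | $t^+$, and $(t-1)^-$ if $t\ge2$ | $h_t\mathbb 1_{A_t}$ |
| $b_t$ | $t^+$, and $(t-1)^+$ if $t\ge2$ | $h_t\mathbb 1_{B_t}$ |
| $o_t$ | $t^+$ and $t^-$ | $3^{\nu-t}-h_{t+1}\mathbb 1_{A_{t+1}}$ |

Let $\omega_i>0$ be the integral of the weighted density of type $i$, and let $F_i$ be the corresponding probability distribution. Set $W_{ik}=\omega_i$ if $i$ meets $k$, and $W_{ik}=0$ otherwise.

The gain of type $i$ from an allocation $x\in[0,1]$, divided by $\omega_i$, is

$$
\begin{array}{lll}
o_t: & 2x, &\\
a_t\ (t\ge2): & 2x+(\zeta_t-\zeta_{t-1})/2 & \le 2x,\\
b_t\ (t\ge2): & 2x+(\zeta_t+\zeta_{t-1})/2 & \le 2x+2^{-t},\\
a_1: & x+\zeta_1/2 & \le 3x/2,\\
b_1: & x+\zeta_1/2 & \le (1+x)/2 .
\end{array}
$$

Equality holds exactly on $A_t$ for type $a_t$, and exactly on $B_t$ for type $b_t$. The weighted densities met by $t^-$ sum to $3^{\nu-t}$ almost everywhere, and those met by $t^+$ sum to $2\cdot3^{\nu-t}$. So each type of $U$ has a linear gain on $[0,1]$. All gains are constant beyond $1$.

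Consequently, each of these $5\nu$ types has a positive price at which its distribution maximizes gain minus cost. The sets of maximizers for $a_\nu$ and $b_\nu$ are exactly $A_\nu$ and $B_\nu$.

*Using up the budgets.* Consider one of these types, with price $\xi$ and mean allocation $e<1$. Add a new battlefield and a new type of the other player. The only nonzero weight on this battlefield is $2\xi$, between the old type and the new one. The new type has zero weight elsewhere.

On this battlefield the new type plays uniformly on $[0,2]$. The old type does so with probability $1-e$ and otherwise sends nothing. These choices maximize gain minus cost at price $\xi$ for the old type and price $\xi(1-e)$ for the new one.

Do this for all $5\nu$ types, and set every unspecified allocation to zero. Each type now spends exactly $1$ and maximizes gain minus cost on every battlefield. We have a BNE $(F,G)$ of a game with $m=\ell=5\nu$ and $n=5\nu+1$.

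*Other equilibria.* Let $\hat F$ be any optimal strategy of $I$, so that $(\hat F,G)$ is a BNE. Each type of $I$ gains as much as under $F$ and spends no more. It therefore also maximizes gain minus cost at the prices above. On the main battlefield, $\hat F_{a_\nu}$ is thus concentrated on $A_\nu$, and $\hat F_{b_\nu}$ on $B_\nu$.

Types $\nu^+$ and $\nu^-$ best respond to $\hat F$ and have positive densities on $[0,1]$. By the Lagrangian condition, their gains agree with affine functions almost everywhere there. The difference of these gains is, almost everywhere,

$$
\omega_{a_\nu}\hat F_{a_\nu}+\omega_{b_\nu}\hat F_{b_\nu}.
$$

By right continuity this function is affine on $(0,1)$, so the measure it defines there is a multiple of Lebesgue measure. Since $A_\nu\cap B_\nu$ is finite, $\hat F_{b_\nu}$ is uniform on $B_\nu$. ∎

### D. The one-sided game

For fixed prices, the auction strategies below have the monotone form found by Siegel [15]. We verify them directly. We then show that, at a minimizing $\lambda$, ties in the ranking can be broken so that every type meets its budget.

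*Proof of Theorem 3.* Fix any $\lambda\in\Delta_m$ and a ranking for it. Let $F$ and $G$ be the strategies in the theorem with $\kappa$ replaced by $1$.

*One battlefield.* Drop the index $j$. Let $D$ be the convex piecewise linear function on $[0,|w|]$ with $D(0)=0$ and slope $\lambda_i/w_i$ on $C_i$. Filling the coordinates of $\theta$ in ranked order shows that $L^\lambda(t)\ge c$ if and only if $D(c)\le t$. Hence

$$
G(x)=1-D(T-x)/\gamma\quad(0\le x\le T),\qquad e(G)=\frac1\gamma\int_0^TD=T-\frac1\gamma\int_0^\gamma L^\lambda .\tag{12}
$$

Integration by parts gives

$$
\lambda\cdot e(F)=\int_0^T(T-c)D'(c)\,dc=\gamma\,e(G).\tag{13}
$$

The total weight of the allocations of $I$ that exceed $y\ge0$ is $(T-y)_+$. So for every $G'$ with finite mean,

$$
s^-(F,G')+e(G')\ge T,\tag{14}
$$

with equality for $G'=G$.

At price $\lambda_i/\gamma$, type $i$ has no reason to exceed $T$. Its payoff from the allocation $T-c$ is a constant minus $(w_iD(c)-\lambda_ic)/\gamma$. For $w_i>0$, the convex function $w_iD(c)-\lambda_ic$ is minimal on $C_i$. Over $[0,T]$ it is therefore minimal at $\min(c,T)$ for every $c\in C_i$. For $w_i=0$, sending nothing is optimal.

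Ties have zero weight. Indeed, a type with $w_i>0$ can have an atom only at zero, and only if $T<|w|$. In that case $D(T)=\gamma$, so $G(0)=0$. It follows that

$$
H_{\lambda/\gamma}(G)+e(G)=s^-(F,G)-\lambda\cdot e(F)/\gamma+e(G)=T-\lambda\cdot e(F)/\gamma .
$$

Rescaling allocations in (7) shows that $\varphi(w;\lambda',\gamma)=\varphi(w;\lambda'/\gamma,1)$. With (14), this gives

$$
\varphi(w;\lambda',\gamma)\ge T-\lambda'\cdot e(F)/\gamma\quad\text{for all }\lambda'\in\Delta_m,\tag{15}
$$

with equality at $\lambda'=\lambda$. By (12) and (13), $\varphi(w;\lambda,\gamma)=\frac1\gamma\int_0^\gamma L^\lambda$. Formula (4) and its convexity now follow from Theorem 2(a).

*The strategy of $U$.* Return to all battlefields, and write $\Phi(\lambda)=\sum_j\varphi(w^j;\lambda,\gamma)$. Let $\lambda$ minimize $\Phi$, and put $E=e(G)=\sum_jT_j-s^*$. After its allocations are divided by $\gamma$, the strategy $G$ attains the minimum in (10). Thus $E>0$, and (11) shows that $G$ scaled by $\kappa=X_U/E$ is optimal.

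*The strategy of $I$.* Write $F^\varrho$ for the unscaled strategy given by a ranking $\varrho$ for $\lambda$. Fix $\lambda'\in\Delta_m$. For $0<\varepsilon<1$, let $\lambda_\varepsilon=\lambda+\varepsilon(\lambda'-\lambda)$, and let $F_\varepsilon$ be the strategy built from a ranking for $\lambda_\varepsilon$. Applying (15) to $F_\varepsilon$ gives

$$
\Phi(\lambda)\ge\Phi(\lambda_\varepsilon)+\varepsilon(\lambda'-\lambda)\cdot e(F_\varepsilon)/\gamma .
$$

Since $\lambda$ is a minimizer, $(\lambda'-\lambda)\cdot e(F_\varepsilon)\le0$.

Let $\varepsilon\to0$ along a sequence with a constant ranking $\varrho$. This is also a ranking for $\lambda$. Each $T_j$ is continuous in $\lambda$: if $\lambda\cdot\theta\le\gamma$, then $\theta$ multiplied by $\gamma/(\gamma+\|\lambda-\tilde\lambda\|_1)$ satisfies the corresponding constraint for $\tilde\lambda$. So $e(F_\varepsilon)\to e(F^\varrho)$, and (13) yields

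$$
\lambda'\cdot e(F^\varrho)\le\lambda\cdot e(F^\varrho)=\gamma E .
$$

Such a ranking exists for every $\lambda'\in\Delta_m$. The minimax theorem for matrices therefore gives a lottery over rankings under which every type spends at most $\gamma E$. After scaling, every type spends at most $\kappa\gamma E=X_I$.

Finally, by (14), any scaled lottery over rankings has share at least $\sum_jT_j-X_U/\kappa=s^*$ against every feasible strategy of $U$. Every feasible lottery is thus optimal. ∎

## VII. Conclusion

We determined the equilibrium payoff of the zero-sum General Lotto game with known budgets under every finite information structure on the valuations. Piecewise uniform equilibria always exist, but private information on both sides can force exponentially many pieces. With one informed player, the problem reduces to minimizing a sum of areas under power curves. A signal with $m$ values about $n$ battlefields is worth at most a factor $\min(m,n)$ in budget.

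For the Blotto game, our results cover two battlefields and a weaker informed player facing an uninformed one. With three or more battlefields, it remains to determine when the Lotto marginals can be coupled so that every type meets its budget with probability one.

## Appendix

*Proof of Theorem 1.* The first step uses the equally spaced allocations of Gross and Wagner [3], as does [1].

*Reduction to a finite game.* Let $d=X_U-X_I$ and write $X_U=qd+r$ with $0\le r<d$. Then $X_I=(q-1)d+r$. If $I$ and $U$ send $x$ and $y$ to battlefield 1, then $I$ wins battlefield 1 when $x>y$, and wins battlefield 2 when $y>x+d$.

In the finite game, each type of $I$ chooses a position $k\in\{0,\dots,q-1\}$, and $U$ chooses a cell $t\in\{1,\dots,q\}$. Type $i$ contributes

$$
a_i\mathbb 1\{t\le k\}+b_i\mathbb 1\{t\ge k+2\}
$$

to the share. We show that each player's guarantee carries over to the Blotto game.

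Let $I$ play position $k$ as $x=kd$. An allocation $y\in((t-1)d,td)$ then acts as cell $t$. An allocation $y=td$ with $1\le t<q$ acts as an even mixture of cells $t$ and $t+1$. The allocations $y=0$ and $y\ge qd$ are no better for $U$ than cells $1$ and $q$, respectively.

Next fix $\delta\in(r,d)$, and let $U$ play cell $t$ as $y_t=\delta+(t-1)d$. Then $X_I<y_q<X_U$. Put $y_0=\delta-d<0$. A feasible $x\in(y_k,y_{k+1})$ acts as position $k$, and $x=y_k$ acts as an even mixture of positions $k-1$ and $k$. Optimal strategies of the finite game therefore give a BNE with the same value.

*The recursion.* For $\alpha\in[0,A]$, a maximizer $\theta(\alpha)$ for $R(\alpha)$ is found by raising the coordinates from $0$ to $1$, in nonincreasing order of $b_i/a_i$, until $a\cdot(\mathbf 1-\theta)=\alpha$. Both $\theta(\alpha)$ and $R(\alpha)$ are continuous and nonincreasing. Moreover $R(A)=0$, and $R(\alpha)=B$ exactly when $\alpha\le0$.

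By induction, $\beta_t(s)$ is nondecreasing in $t$, and is continuous and nonincreasing in $s$. Since $\beta_{q-1}(0)=B$ and $\beta_{q-1}(A)=0$, the equation $\beta_{q-1}(s)=s$ has a unique root $\hat s$, which lies in $(0,A)$.

Describe a strategy of $I$ by $\theta_i^t=\mathbb P(k<t\mid i)$, so that $0=\theta^0\le\dots\le\theta^q=\mathbf 1$. Its share against cell $t$ is

$$
a\cdot(\mathbf 1-\theta^t)+b\cdot\theta^{t-1}.\tag{16}
$$

Suppose this is at least $s\ge0$ for every $t$. Cell $1$ gives $s\le A$. If $b\cdot\theta^{t-1}\le\beta_{t-1}(s)$, then $a\cdot(\mathbf 1-\theta^t)\ge s-\beta_{t-1}(s)$, and so $b\cdot\theta^t\le\beta_t(s)$. By induction, cell $q$ gives $s\le\beta_{q-1}(s)$. Hence $s\le\hat s$.

Conversely, put $\alpha_t=\hat s-\beta_{t-1}(\hat s)$ for $1\le t\le q-1$. These numbers are nonincreasing, and we claim they are positive. Otherwise let $t\ge2$ be the first index with $\alpha_t\le0$. Then $\beta_t(\hat s)=B$, so $\hat s=\beta_{q-1}(\hat s)=B$. Now $\alpha_t\le0$ forces $\beta_{t-1}(\hat s)=B$, and so $\alpha_{t-1}\le0$, a contradiction.

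Thus $\theta^t=\theta(\alpha_t)$ defines a strategy, and it makes (16) equal to $\hat s$ in every cell. This proves $s^*=\hat s$.

*Two states.* Fix $k\in\{0,\dots,q-1\}$. Let $U$ choose cell $t$ with probability $P_t$ proportional to $\sigma^{k+1-t}$ for $t\le k+1$, and to $\rho^{t-k-1}$ for $t\ge k+1$.

Moving from position $t-1$ to position $t$ changes the contribution of type $i$ by $a_iP_t-b_iP_{t+1}$. For $t\le k$, this is zero for type 2 and nonnegative for type 1. For $t>k$, it is zero for type 1 and nonpositive for type 2. So all positions at least $k$ are best responses for type 1, and all positions at most $k$ are best responses for type 2. Evaluating both types at position $k$ gives the fraction in (1). Each such fraction is therefore at least $s^*$.

Since $\rho\sigma\ge1$, we may take $\theta(\alpha)$ to fill coordinate 2 first. In the optimal strategy above, let $k$ be the largest index with $\theta_1^k=0$. Then $\theta_2^{k+1}=1$. Thus type 1 uses only positions at least $k$, and type 2 uses only positions at most $k$. For this $k$, the strategy is a best response to $P$, and it earns exactly $s^*$ against every cell. The corresponding fraction in (1) equals $s^*$. ∎

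## References

[1] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "Characterizing the interplay between information and strength in Blotto games," arXiv:1909.03382, 2019.

[2] E. Borel, "La théorie du jeu et les équations intégrales à noyau symétrique," *Comptes Rendus de l'Académie des Sciences*, vol. 173, 1921.

[3] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND Memorandum RM-408, 1950.

[4] S. T. Macdonell and N. Mastronardi, "Waging simple wars: a complete characterization of two-battlefield Blotto equilibria," *Economic Theory*, vol. 58, pp. 183–216, 2015.

[5] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, pp. 1–24, 2006.

[6] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, pp. 441–460, 2008.

[7] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, pp. 997–1032, 2021.

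[8] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

[9] T. Adamo and A. Matros, "A Blotto game with incomplete information," *Economics Letters*, vol. 105, pp. 100–102, 2009.

[10] D. Kovenock and B. Roberson, "A Blotto game with multi-dimensional incomplete information," *Economics Letters*, vol. 113, pp. 273–275, 2011.

[11] C. Ewerhart and D. Kovenock, "A class of N-player Colonel Blotto games with multidimensional private information," *Operations Research Letters*, vol. 49, 2021.

[12] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "A General Lotto game with asymmetric budget uncertainty," arXiv:2106.12133, 2021.

[13] J.-T. Brethouwer, B. van Ginkel, and R. Lindelauf, "General Lotto games with scouts: information versus strength," arXiv:2404.05841, 2024.

[14] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "Asymmetric battlefield uncertainty in General Lotto games," *IEEE Control Systems Letters*, vol. 6, 2022.

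[15] R. Siegel, "Asymmetric all-pay auctions with interdependent valuations," *Journal of Economic Theory*, vol. 153, pp. 684–702, 2014.

[16] L. Rentschler and T. L. Turocy, "Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case," *Journal of Economic Theory*, vol. 163, pp. 435–466, 2016.

[17] E. Shindin and G. Weiss, "Symmetric strong duality for a class of continuous linear programs with constant coefficients," arXiv:1403.0112, and "Structure of solutions for continuous linear programs with constant coefficients," arXiv:1403.2186, 2014.

[18] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, pp. 42–47, 1953.

[19] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.
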